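# Auxiliary principle technique with nonlinear kernels: sharp convergence thresholds for systems with multi-valued perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constants, how large a multi-valued perturbation the auxiliary principle technique can tolerate. We consider a $\mu$-strongly monotone inclusion in a Hilbert space, perturbed by a mapping that is $\ell$-Lipschitz in the Hausdorff metric. It is solvable whenever $\ell<\mu$. Let the auxiliary kernel be a strongly monotone Lipschitz gradient, and let the step $\rho$ be small. We prove that the iteration with Nadler selections converges linearly if $\ell\le c\mu(\rho\mu)^{1/2}$. For convex values and nearest-point selections, $\ell\le c\mu(\rho\mu)^{1/4}$ suffices. Both exponents are optimal for every non-affine kernel of this type, applied blockwise to systems with arbitrarily many blocks: beyond a constant multiple of these bounds there are periodic orbits, even with an affine monotone part. For such systems, a smallness condition independent of the step therefore exists only for affine kernels. For suitable smooth kernels, no such condition exists even in $\mathbb R^4$.

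**MSC:** 47H04; 47H05; 47J25; 49J40; 65K15

**Keywords:** auxiliary principle; multi-valued perturbation; Bregman distance; convergence; periodic orbit

## 1 Introduction

The auxiliary principle technique of Glowinski *et al.* [1] solves a variational inequality through a sequence of simpler problems, each built from a step $\rho$ and a mapping $g$ called the kernel. In 1988, Cohen [2] proved its convergence for strongly monotone single-valued problems, with small steps and with $g$ the gradient of a strongly convex function. In 1993, Eckstein [3] studied the implicit version for maximal monotone operators.

For problems containing a Lipschitz multi-valued mapping, the technique is usually combined with the selection lemma of Nadler [4]; see, *e.g.*, Noor [5], Huang and Deng [6] and Ding [7]. In 2017, Rahaman *et al.* [8] used this combination with nonlinear kernels for a perturbed system of quasi-equilibrium-like problems. Their condition (18) requires the product of the step and the modulus of monotonicity to dominate the Lipschitz constant of the kernel, so it excludes small steps. Solvability, on the other hand, only requires the Lipschitz constant $\ell$ of the perturbation to be smaller than the modulus $\mu$. Since small steps are harmless for single-valued problems, one might expect a condition on $\ell/\mu$ alone to give convergence.

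In this article we show that it does not, and we find the correct condition. Let $g$ be a $1$-strongly monotone, $\kappa$-Lipschitz gradient. Let $L\le\infty$ be a Lipschitz constant of the monotone part, and put
$$\lambda=\max\{\sqrt{\rho\mu},\ \mu/L\},\qquad \theta=\min\{1,\ \lambda/(\kappa-1)\}.$$
Under the step restriction (4) below, Theorem 4.1 gives linear convergence if $\ell\le c\mu\theta$. For convex values and nearest-point selections, it gives the same conclusion if $\ell\le c\mu\sqrt\theta$.

Theorem 5.1 shows that both powers of $\lambda$ are optimal for *every* non-affine $g$ of this type, in the worst case over the number of blocks. For bounded $\kappa$, the dependence on $\kappa-1$ is optimal in the worst case over kernels. Theorem 5.2 gives cycles in $\mathbb R^4$ with weaker exponents. The instability disappears if the kernel is affine, if the perturbation is single-valued, or if the monotone part is a subdifferential treated implicitly.

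We know of no earlier lower bounds for these iterations. Several known results are related to the mechanism. Kulkarni and Safonov [9] showed that stability multipliers for monotone nonlinearities need not preserve incremental positivity. Residuals decrease for the Euclidean extragradient method [10], whereas regularized learning methods can have very slow last iterates [11]. Non-gradient kernels are studied in [12, 13]. Our upper bound uses the relative entropy method of Dafermos [14]. Our cycles borrow the idea of a constant energy flux through dyadic frequencies from models of turbulence [15]. The nearest-point selection is Moreau's catching-up rule [16].

## 2 Preliminaries and formulation of problem

All Hilbert spaces are real unless stated otherwise. We write $\mathrm{CB}(X)$ for the nonempty closed bounded subsets of a Hilbert space $X$, and $\mathcal D$ for the Hausdorff metric. Given $N:X\to2^X$, $M:X\to X$ and $B:X\to \mathrm{CB}(X)$, we seek $x\in X$ and $w\in B(x)$ such that
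$$0\in N(x)+M(x)+w. \tag{1}$$

**Assumption (\*)**

(i) $N$ is maximal monotone, and $M$ is monotone and $L_M$-Lipschitz;

(ii) $A=N+M$ is $\mu$-strongly monotone, where $\mu>0$;

(iii) $\mathcal D(B(x),B(y))\le\ell\|x-y\|$ for all $x,y\in X$;

(iv) $L\in[\mu,\infty]$, and if $L<\infty$, then $A:X\to X$ is single-valued and $L$-Lipschitz.

Two special cases follow.

(i) If $N=\partial\phi$ for a proper lower semicontinuous convex function $\phi$, then (1) is a multi-valued mixed variational inequality.

(ii) In system (1) of [8], let $f_i,T_i,S_i$ be identities, $\eta_i(y,x)=y-x$, $N_i(z,v)=\langle z,v\rangle$ and $\phi_i=0$. Let $A_i$ be single-valued, and let all data be defined on the whole spaces. The terms $\alpha_i\|y_i-x_i\|^2$ with $\alpha_i\ge0$ can be deleted: replace $y_i$ by $x_i+s(y_i-x_i)$, divide by $s$, and let $s\downarrow0$. We obtain (1) on $H_1\times H_2$ with $M=0$. The components of $N$ are $A_i$ plus the normal cone of $K_i$, and those of $B$ are $M_i+B_i$.

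**Definition 2.1** A *kernel* on a Hilbert space $H$ is a $1$-strongly monotone Lipschitz mapping $g:H\to H$. Its Lipschitz constant is denoted by $\kappa$. It is *potential* if $g=\nabla h$ for a convex function $h$, and then
$$D(x,y)=h(x)-h(y)-\langle g(y),x-y\rangle .$$
On $H^d$, with the sum inner product, $g$ acts on each block separately.

The modulus $1$ is a normalization, obtained by rescaling $g$ and the step together. Unless stated otherwise, positive constants $c,C$ and the constants in $O(\cdot)$ depend only on an upper bound for $\kappa$.

**Lemma 2.1** ([17, Theorem 18.15], [18]) *Let $g$ be a potential kernel. Then $g-I$ is $(\kappa-1)$-Lipschitz, and $G=g^{-1}$ is a $1$-Lipschitz, $\kappa^{-1}$-strongly monotone gradient. Moreover,*
$$\tfrac12\|x-y\|^2\le D(x,y)\le\tfrac\kappa2\|x-y\|^2,$$
$$D(x,z)=D(x,y)+D(y,z)+\langle g(y)-g(z),x-y\rangle .$$

**Lemma 2.2** ([4]) *If $P,Q\in\mathrm{CB}(X)$, $u\in P$ and $\epsilon>0$, then some $v\in Q$ satisfies $\|u-v\|\le(1+\epsilon)\mathcal D(P,Q)$. Every $\mathcal D$-contraction from $X$ to $\mathrm{CB}(X)$ has a fixed point.*

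## 3 Formulation of the auxiliary problem and existence result

Given a kernel $g$ on $X$, a step $\rho>0$ and $x,w\in X$, the auxiliary problem is to find $x^+\in X$ such that
$$0\in g(x^+)-g(x)+\rho\big(N(x^+)+M(x)+w\big). \tag{2}$$
The following facts are standard.

**Theorem 3.1** *Under Assumption (\*), problem (2) has a unique solution. If $\ell<\mu$, then problem (1) has a solution.*

*Proof* The sum of a maximal monotone operator and a continuous monotone mapping defined on $X$ is maximal monotone. A maximal monotone operator that is strongly monotone has an everywhere defined Lipschitz inverse [17]. These facts apply to $g+\rho N$ and to $A$. The mapping $w\mapsto B(A^{-1}(-w))$ is $(\ell/\mu)$-Lipschitz, so Lemma 2.2 gives the second assertion. □

The example $A=\mu I$, $B(x)=\{b-\mu x\}$ with $b\ne0$ shows that $\ell=\mu$ does not suffice.

## 4 Iterative algorithm and convergence analysis

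**Iterative Algorithm 4.1** Choose $x^0\in X$ and $w^0\in B(x^0)$. For $n\ge0$, solve
$$0\in g(x^{n+1})-g(x^n)+\rho\big(N(x^{n+1})+M(x^n)+w^n\big), \tag{3}$$
and select $w^{n+1}\in B(x^{n+1})$ by one of the following rules:

(S1) $\|w^{n+1}-w^n\|\le(1+\frac1{n+1})\,\ell\,\|x^{n+1}-x^n\|$;

(S2) $w^{n+1}$ is a point of $B(x^{n+1})$ nearest to $w^n$.

Rule (S1) is always feasible by Lemma 2.2. Rule (S2) gives $\|w^{n+1}-w^n\|\le\mathcal D(B(x^{n+1}),B(x^n))$, so it implies (S1).

We write $e_n=x^n-x^{n-1}$. If $\|e_n\|$ decays geometrically, then $(x^n,w^n)$ converges linearly. Its limit solves (1), because $N$ and $B$ have closed graphs.

Put $t=\rho\mu$. In special case (ii) with a common step, condition (18) of [8] forces $t>1$. We study the range
$$t\le1,\qquad 2\rho L_M^2\le\mu . \tag{4}$$
As in the introduction, $\lambda=\max\{\sqrt t,\mu/L\}$ and $\theta=\min\{1,\lambda/(\kappa-1)\}$, with $\theta=1$ if $\kappa=1$.

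**Theorem 4.1** *Let $g$ be a potential kernel on $X$, and let Assumption (\*) and (4) hold. There is $c>0$ such that Algorithm 4.1 converges linearly to a solution of (1) in each of the following cases:*

(a) *rule (S1) is used and $\ell\le c\mu\theta$;*

(b) *$B$ has convex values, rule (S2) is used and $\ell\le c\mu\sqrt\theta$.*

*Proof* Put $\epsilon=\max\{\kappa-1,\lambda\}$ and $T=\lceil\epsilon/t\rceil$. Then
$$\theta=\lambda/\epsilon,\qquad \sqrt t\le\epsilon\le\kappa,\qquad \epsilon/t\le T\le2\epsilon/t .$$

*Step 1: a comparison sequence.* Set $x^n=x^0$ and $w^n=w^0$ for $n<0$, and let $\bar w^n=T^{-1}\sum_{k=0}^{T-1}w^{n-k}$. Let $p^n=A^{-1}(-w^0)$ for $n\le0$, and continue by
$$0\in p^{n+1}-p^n+\rho\big(A(p^{n+1})+\bar w^n\big). \tag{5}$$
Then (5) holds for all $n\in\mathbb Z$. Put $u_n=p^n-p^{n-1}$, $v_n=x^n-p^n$ and $R=\|v_0\|$. Subtracting two consecutive instances of (5) gives
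$$(1+t)\|u_{n+1}\|\le\|u_n\|+\rho\|\bar w^n-\bar w^{n-1}\|. \tag{6}$$

*Step 2: an energy inequality.* Let $E_n=D(p^n,x^n)$, and abbreviate $e_{n+1},u_{n+1},v_{n+1}$ to $e,u,v$. Applying the identity of Lemma 2.1 twice, we get
$$\begin{aligned}E_{n+1}-E_n={}&\langle g(x^{n+1})-g(x^n),v\rangle-D(x^{n+1},x^n)\\&+D(p^{n+1},p^n)+\langle g(p^n)-g(x^n),u\rangle .\end{aligned}$$
The last term is at most $-\langle v_n,u\rangle+\epsilon\|v_n\|\|u\|$, and $v_n=v-e+u$. Hence
$$\begin{aligned}E_{n+1}-E_n\le{}&\langle g(x^{n+1})-g(x^n)-u,v\rangle-\tfrac12\|e\|^2\\&+\epsilon\|v\|\|u\|+C(\|e\|+\|u\|)\|u\| .\end{aligned}$$
By (3), (5) and the strong monotonicity of $A$, the inner product on the right is at most
$$-t\|v\|^2+\rho L_M\|e\|\|v\|+\rho\|w^n-\bar w^n\|\|v\| .$$
By (4), the middle term is at most $\frac14\|e\|^2+\frac t2\|v\|^2$. Young's inequality and $\epsilon^2\ge t$ now give
$$E_{n+1}+\frac t4\|v\|^2+\frac18\|e\|^2\le E_n+\frac{C\epsilon^2}{t}\|u\|^2+\frac{2t}{\mu^2}\|w^n-\bar w^n\|^2 . \tag{7}$$

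*Step 3: weighted estimates.* Fix $m\ge1$, let $q=1+t/(4\kappa)$, and define
$$\|f\|_*^2=\sum_{n=1}^m q^n\|f_n\|^2 .$$
For a sequence vanishing at all $n\le0$, a delay by $k$ steps multiplies this seminorm by at most $q^{k/2}$. Note that $q^T\le2$. Put
$$\omega=\max_{1\le k\le T}\|(w^n-w^{n-k})_n\|_*,\qquad Z=\frac\omega\mu+\frac R{\sqrt t}.$$
Then $\|w-\bar w\|_*\le\omega$ and $\|(\bar w^n-\bar w^{n-1})_n\|_*\le\omega/T$. From (6),
$$(1+t)\|u\|_*\le\sqrt q\,\big(\|u\|_*+\rho\omega/T\big),$$
and therefore $T\|u\|_*\le2Z$.

Multiply (7) by $q^{n+1}$ and sum over $0\le n<m$. Since $(q-1)E_n\le\frac t8\|v_n\|^2$, we obtain
$$\|v\|_*\le CZ,\qquad \|e\|_*\le C\sqrt t\,Z . \tag{8}$$
If $L<\infty$, then (3) and (5) also give
$$\begin{aligned}\|e_{n+1}\|&\le\|g(x^{n+1})-g(x^n)\|\\&\le\|u_{n+1}\|+\rho L\|v_{n+1}\|+\rho L_M\|e_{n+1}\|+\rho\|w^n-\bar w^n\| .\end{aligned}$$
As $\rho L_M\le1/\sqrt2$, this implies $T\|e\|_*\le C(1+\epsilon L/\mu)Z$. Combining this with (8), we have in all cases
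$$T\|e\|_*\le CZ/\theta . \tag{9}$$

Next, $x^n-x^{n-k}=v_n-v_{n-k}+\sum_{j=0}^{k-1}u_{n-j}$. For $k\le T$, the terms $v_{n-k}$ with $n\le k$ contribute at most $2TR^2\le CZ^2$ to the squared seminorm. Thus
$$\|(x^n-x^{n-k})_n\|_*\le CZ,\qquad 0\le k\le T. \tag{10}$$

*Step 4: the selections.* In case (a), $\|w^n-w^{n-k}\|\le2\ell\sum_{j=0}^{k-1}\|e_{n-j}\|$. So (9) gives $\omega\le C\ell Z/\theta$.

In case (b), let $i>j$, and let $\tilde w$ be the projection of $w^j$ onto $B(x^i)$. Since $w^i$ is the projection of $w^{i-1}$ onto the same convex set,
$$\begin{aligned}\|w^i-w^j\|^2-\|w^{i-1}-w^j\|^2&\le2\langle w^i-w^{i-1},w^i-w^j\rangle\\&\le2\langle w^i-w^{i-1},\tilde w-w^j\rangle\\&\le2\ell^2\|e_i\|\|x^i-x^j\| .\end{aligned}$$
Take $j=n-k$, sum over $n-k<i\le n$, and then sum over $n$ with the weights $q^n$. The Cauchy–Schwarz inequality, (9) and (10) yield $\omega^2\le C\ell^2Z^2/\theta$.

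In both cases, $\omega\le\mu Z/2$ if $c$ is small. Then $Z\le2R/\sqrt t$, and (8) gives $\|e\|_*\le CR$ for every $m$. Hence $\|e_n\|\le CRq^{-n/2}$. □

In the next two situations, the admissible size of $\ell$ does not tend to zero with the step. For a kernel $g$, put
$$\cos g=\inf_{x\ne y}\frac{\langle g(x)-g(y),x-y\rangle}{\|g(x)-g(y)\|\,\|x-y\|}\ge\frac1\kappa .$$

**Theorem 4.2** *Let Assumption (\*) hold and let $\rho>0$. Algorithm 4.1 with rule (S1) converges linearly to a solution of (1) in each of the following cases:*

(i) *$g$ is an affine potential kernel and $\ell+\rho L_M^2/2<\mu$;*

(ii) *$g$ is any kernel, $M=0$, $N=\partial\phi$ with $\phi$ proper, lower semicontinuous and $\mu$-strongly convex, and $\ell<\mu\cos g$.*

*Proof* Choose $\ell'>\ell$ satisfying the same strict inequality. For large $n$, we have $\|w^n-w^{n-1}\|\le\ell'\|e_n\|$. It suffices to find numbers $E_n$ such that, for large $n$,
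$$0\le E_n\le C\|e_n\|^2,\qquad E_n\le E_{n-1}-c\|e_n\|^2, \tag{11}$$
where the constants may now depend on all the data.

(i) The linear part of $g$ is a self-adjoint operator $Q\ge I$. Put $m_n=M(x^n)-M(x^{n-1})$. Two consecutive instances of (3) give
$$\langle Q(e_{n+1}-e_n),e_{n+1}\rangle\le-t\|e_{n+1}\|^2+\rho\langle m_{n+1}-m_n,e_{n+1}\rangle+\rho\ell'\|e_n\|\|e_{n+1}\| .$$
The left side is at least $\frac12\big(\langle Qe_{n+1},e_{n+1}\rangle-\langle Qe_n,e_n\rangle+\|e_{n+1}-e_n\|^2\big)$. Also,
$$-\rho\langle m_n,e_{n+1}-e_n\rangle\le\tfrac12\rho^2\|m_n\|^2+\tfrac12\|e_{n+1}-e_n\|^2 .$$
Hence (11) holds with $c=\rho(\mu-\ell'-\rho L_M^2/2)$ and
$$E_n=\tfrac12\langle(Q-I)e_n,e_n\rangle+\tfrac12\|e_n-\rho m_n\|^2+\tfrac12\rho\ell'\|e_n\|^2 .$$

(ii) Let $E(x,w)=\phi(x)+\phi^*(-w)+\langle w,x\rangle\ge0$. Put $E_n=E(x^n,w^n)$ and $d_n=g(x^n)-g(x^{n-1})$. The function $E(\cdot,w^{n-1})$ is $\mu$-strongly convex, has minimum $0$, and has the subgradient $-d_n/\rho$ at $x^n$. Therefore
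$$E(x^n,w^{n-1})\le\min\Big\{\frac{\|d_n\|^2}{2\rho^2\mu},\ E_{n-1}-\frac{\langle d_n,e_n\rangle}\rho-\frac\mu2\|e_n\|^2\Big\}.$$
The gradient of $E(x^n,\cdot)$ is $\mu^{-1}$-Lipschitz. At $w^{n-1}$ it equals $x^n-\nabla\phi^*(-w^{n-1})$, whose norm is at most $\|d_n\|/t$. Thus
$$E_n\le E(x^n,w^{n-1})+\frac{\ell'}{t}\|d_n\|\|e_n\|+\frac{\ell'^2}{2\mu}\|e_n\|^2 .$$
Since $\ell'<\mu\cos g\le\mu$, (11) follows. □

**Remark 4.1** Let $g$ be potential, and let Assumption (\*) and (4) hold. The derivation of (7) also applies to constant sequences $p^n=p$, $\bar w^n=\bar w$ with $0\in A(p)+\bar w$. This has two consequences.

First, let $B$ be single-valued with $\ell\le\mu/3$, and take for $(p,\bar w)$ a solution of (1). The last term of (7) is at most $\frac{2t}9\|v_n\|^2$, so $\sum\|v_n\|^2<\infty$ and $x^n\to p$.

Second, convergence can be restored for every $\ell<\mu$ by selecting less often. Fix $\ell'\in(\ell,\mu)$ and $\eta>0$ with $\eta+(1+\eta)\ell'/\mu<1$. While $w$ is frozen, (7) reduces $R=\|x-A^{-1}(-w)\|$ to at most $\eta R$ within $O(t^{-1}\log(2/\eta))$ steps. A single Nadler selection with constant $\ell'$ then moves $A^{-1}(-w)$ by at most $(1+\eta)R\ell'/\mu$. Repeating this makes $R$ decay geometrically.

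## 5 Periodic orbits and sharpness of the thresholds

Let $g$ be a potential kernel on $H$, and let $G=g^{-1}$. We write $\operatorname{av}$ for the mean over $s\in[0,2\pi]$. A *wave* is a function
$$V=y+V_1+V_2,\qquad V_1(s)=a\cos s,\qquad V_2(s)=b\sin2s,$$
where $y,a,b\in H$, $a\ne0$ and $\|b\|\le\|a\|/(2\kappa)$. Put $U=G\circ V$. Since $G$ is a gradient, $\operatorname{av}\langle U,V'\rangle=0$. We define the *flux* of the wave by
$$F=\|a\|^{-2}\operatorname{av}\langle U,V_1'\rangle=-\|a\|^{-2}\operatorname{av}\langle U,V_2'\rangle . \tag{12}$$
Let $\delta(g)$ be the supremum of $F$ over all waves. A wave with $b=0$ has zero flux, and $\|U-G(y)\|\le2\|a\|$. Hence $0\le\delta(g)\le2$.

**Lemma 5.1** *If $g$ is not affine, then $\delta(g)>0$. For $g(x)=\max\{x,\kappa x\}$ on $\mathbb R$, we have $\delta(g)\ge(\kappa-1)/(60\kappa^2)$.*

*Proof* Replacing $b$ by $\tau b$ in (12) gives
$$\|a\|^2F=-2\tau\operatorname{av}\big(\langle G(y+a\cos s),b\rangle\cos2s\big)+o(\tau).$$
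If $\delta(g)=0$, this mean vanishes for all $y,a,b$. Then $f(x)=\langle G(y+xa),b\rangle$ satisfies $\operatorname{av}(f(x+r\cos s)\cos2s)=0$ for all real $x,r$. Every mollification of $f$ satisfies the same identity, and its expansion at $r=0$ shows that its second derivative vanishes. So $f$ is affine, and hence so are $G$ and $g$.

In the example, $G(y)=y-(1-1/\kappa)y_+$. Take $y=0$, $a=1$ and $b=1/(6\kappa)$. Since $\operatorname{av}((\cos s)_+\cos2s)=1/(3\pi)$ and $\operatorname{av}|\sin2s\cos2s|=1/\pi$,
$$F\ge2b\Big(1-\frac1\kappa\Big)\Big(\frac1{3\pi}-\frac b\pi\Big)\ge\frac{\kappa-1}{18\pi\kappa^2}.\qquad\square$$

We treat two forms of (3) together: the *implicit form* $N=A$, $M=0$, indexed by $\sigma=1$, and the *explicit form* $N=0$, $M=A$, indexed by $\sigma=0$. For single-valued $A$, they read
$$g(x^n)-g(x^{n+1})=\rho\big(A(x^{n+\sigma})+w^n\big). \tag{13}$$

To discretize a wave, identify $H^P$ with the $P$-periodic sequences in $H$. Write $(u,v)=P^{-1}\sum_{k=1}^P\langle u(k),v(k)\rangle$ and $|u|^2=(u,u)$. Let $(Su)(k)=u(k+1)$ and $\nu=2\pi/P$. For $j=0,1,2$, let $\Pi_j$ be the orthogonal projection onto the $j$th harmonic, which consists of the sequences $a'\cos jk\nu+b'\sin jk\nu$ with $a',b'\in H$.

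**Lemma 5.2** *Suppose $G(0)=0$, and let $V$ be a wave with $y=0$, $\|a\|=1$ and flux $F$. There is $c_1>0$ such that, whenever $\nu^2\le t\le c_1\nu$, some $x\in H^P$ has the following properties. For $z=S^\sigma x$ and $r=(I-S)g(x)-tz$,*
$$r=\Pi_0r+\Pi_1r+\Pi_2r,\qquad c\le|\Pi_1z|\le|z|\le C,$$
$$|\Pi_jr|\le C\nu,\qquad(\Pi_jr,z)=(-1)^j\nu F+O(t)\qquad(j=1,2).$$
*If $b=0$, then also $\Pi_2r=0$.*

*Proof* Note that $\nu\le t/\nu\le c_1$. Denote sampling at the points $k\nu$ by a tilde. Let $\Pi=I-\Pi_0-\Pi_1-\Pi_2$ if $b\ne0$, and $\Pi=I-\Pi_0-\Pi_1$ if $b=0$. On the range of $\Pi$, the operator $I-S$ has an inverse of norm at most $2/\nu$. So, for small $c_1$,
$$\zeta\longmapsto t(I-S)^{-1}\Pi S^\sigma G(\tilde V+\zeta)$$
is a contraction of this range. Its fixed point satisfies $|\zeta|\le Ct/\nu$.

Put $x=G(\tilde V+\zeta)$. Then $\Pi r=(I-S)\zeta-t\Pi z=0$. Since $U$ is $2$-Lipschitz and $\nu^2\le t$,
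$$z=\tilde U+O(t/\nu),\qquad \Pi_jr=-\nu\widetilde{V_j'}+O(t)\qquad(j=1,2).$$
Riemann sums of the Lipschitz functions $\langle U,V_j'\rangle$ and $\langle U,V_1\rangle$ have error $O(\nu)$. With (12), this gives the estimates for $\Pi_jr$.

Finally, Lemma 2.1 gives
$$\operatorname{av}\langle U,V_1\rangle\ge\frac1{2\kappa}-\frac{\|b\|}2\ge\frac1{4\kappa}.$$
Hence $(z,\tilde V_1)\ge1/(4\kappa)-Cc_1$, which bounds $|\Pi_1z|$ from below. □

The next lemma produces the mappings $A$ and $B$. The perturbation uses a fast rotation of $x^n$ to drive a slow rotation of $w^n$.

**Lemma 5.3** *Let $g$ be a kernel on $X$. Let $X_0,\dots,X_J$, $J\ge1$, be mutually orthogonal closed subspaces of $X$, each a complex Hilbert space whose real inner product is that of $X$. Write $\xi_j$ for the projection of $\xi$ onto $X_j$. Let $\nu_0,\dots,\nu_J$ be positive numbers with $\nu_J=K\nu_0<\pi$ for an integer $K\ge2$. Suppose that a sequence $(x^n)_{n\in\mathbb Z}$ satisfies*
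$$(x^{n+\sigma}-\bar x)_j=e^{in\nu_j}z_j,\qquad g(x^n)-g(x^{n+1})-tx^{n+\sigma}=\bar r+\sum_{j=0}^Je^{in\nu_j}r_j,$$
*where $\bar x,\bar r\in X$, $r_j,z_j\in X_j$ and $z_j\ne0$. Suppose that, for some $\Lambda\ge1$ and $\Omega>0$,*
$$\begin{gathered}\langle r_0,z_0\rangle\ge-\Lambda t\|z_0\|^2,\qquad\langle r_j,z_j\rangle\ge0\quad(1\le j\le J),\\ \|z_0\|\le\Lambda\|z_J\|,\qquad\|r_j\|\le\Omega\|z_j\|\quad(0\le j\le J).\end{gathered} \tag{14}$$
*Then $(x^n)$ satisfies (13) and rule (S2), with unique nearest points, for some $B$, some $w^n\in B(x^n)$ and an affine $\mu$-strongly monotone $A$ with $\rho\operatorname{Lip}A\le2\Omega+3\Lambda^2t$. Either of the following can be arranged:*

(a) *$B$ has compact values and is $9\Lambda^2\mu/K$-Lipschitz;*

(b) *$B$ has compact convex values and is $11\Lambda^2\mu/\sqrt K$-Lipschitz.*

*Proof* Put $w_0=-\Lambda\mu z_0$, and $w_j=0$ for $0<j<J$. In case (a), put $w_J=0$. In case (b), put $w_J=iK^{-1/2}\|w_0\|z_J/\|z_J\|$. Let
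$$w^n=e^{in\nu_0}w_0+e^{in\nu_J}w_J .$$

*The operator $A$.* By (14), the vector $v_j=r_j-\rho w_j$ satisfies $\langle v_j,z_j\rangle\ge0$ and $\|v_j\|\le(\Omega+\Lambda^2t)\|z_j\|$. Let $v_j^\perp$ be its component orthogonal to $\mathbb Cz_j$. With complex inner products linear in the first argument, define on $X_j$
$$T_j\xi=\|z_j\|^{-2}\big(\langle\xi,z_j\rangle_{\mathbb C}\,v_j-\langle\xi,v_j^\perp\rangle_{\mathbb C}\,z_j\big).$$
This operator is complex linear, with $T_jz_j=v_j$ and $\|T_j\|\le2\|v_j\|/\|z_j\|$. Moreover,
$$\langle T_j\xi,\xi\rangle=\|z_j\|^{-4}\langle v_j,z_j\rangle\,|\langle\xi,z_j\rangle_{\mathbb C}|^2\ge0 .$$
The operator defined by $\rho A(\xi)=t\xi+\bar r+\sum_jT_j(\xi-\bar x)_j$ therefore has the stated properties and satisfies (13).

*Two phase functions.* For $j=0,J$, project the number $e^{i\sigma\nu_j}\langle(\xi-\bar x)_j,z_j\rangle_{\mathbb C}/\|z_j\|^2$ onto the closed unit disc. Call the results $\alpha(\xi)$ and $\beta(\xi)$, respectively. Then $\alpha(x^n)=e^{in\nu_0}$ and $\beta(x^n)=e^{in\nu_J}$. Both functions have Lipschitz constant at most $\Lambda^2\mu/\|w_0\|$.

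*Case (a).* For $\frac12\le|\beta|\le1$, let
$$\Gamma(\beta)=\{e^{is}:\operatorname{dist}(Ks-\arg\beta,2\pi\mathbb Z)\le2\pi(1-|\beta|)\}.$$
For $|\beta|\le\frac12$, let $\Gamma(\beta)$ be the unit circle. The two definitions agree at $|\beta|=\frac12$. On the annulus, $\Gamma(\beta)$ is a union of $K$ arcs whose endpoints move at most $(2+2\pi)/K$ times as fast as $\beta$. So $\Gamma$ is $9/K$-Lipschitz on the disc.

Put $B(\xi)=\Gamma(\beta(\xi))w_0$. The set $B(x^n)$ consists of $K$ equally spaced points of a circle, one of which is $w^n$. Since $\nu_0<\pi/K$, this is the unique point nearest to $w^{n-1}$.

*Case (b).* Let $\Delta_j=(1-e^{-i\nu_j})w_j$ for $j=0,J$. Then $\|\Delta_0\|/\|\Delta_J\|\le2/\sqrt K$. With $\alpha=\alpha(\xi)$ and $\beta=\beta(\xi)$, define the tilted disc
$$B(\xi)=\Big\{v+\beta w_J-\frac{\langle v-\alpha w_0,\alpha\Delta_0\rangle}{\|\Delta_J\|^2}\,\beta\Delta_J:\ v\in\mathbb Cw_0,\ \|v\|\le\|w_0\|\Big\}.$$
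It is compact and convex. For fixed $v$, the displayed point is $6\|w_0\|/\sqrt K$-Lipschitz in $\alpha$ and $5\|w_0\|/\sqrt K$-Lipschitz in $\beta$. This gives the stated constant.

At $\xi=x^n$, the choice $v=\alpha w_0$ gives $w^n$. Also $w^n-w^{n-1}=\alpha\Delta_0+\beta\Delta_J$, so every $w\in B(x^n)$ satisfies $\langle w-w^n,w^n-w^{n-1}\rangle=0$. Thus $w^n$ is the projection of $w^{n-1}$ onto $B(x^n)$. □

We now prove the main result.

**Theorem 5.1** *Let $g$ be any non-affine potential kernel on a Hilbert space $H$. There are $c,C>0$, depending only on an upper bound for $\kappa$, with the following property. Let $\rho,\mu>0$ and $L\in[\mu,\infty]$ satisfy $\lambda\le c\,\delta(g)$, and choose the implicit or the explicit form. In each of the cases below, there is a problem (1) on some $H^d$, $d\le C/(t\lambda)$, which satisfies Assumption (\*) and (4), has affine $A$, and for which Algorithm 4.1 with rule (S2) has a nonconstant periodic orbit $(x^n)$:*

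(a) *$B$ has compact values and $\ell\le C\mu\lambda/\delta(g)$;*

(b) *$B$ has compact convex values and $\ell\le C\mu\sqrt{\lambda/\delta(g)}$.*

*All nearest points along the orbit are unique.*

*Proof* Choose a wave with flux $F\ge\delta(g)/2$. Translations of $x$ and $g(x)$, and a common dilation of all variables, preserve $\kappa,\mu,L,\ell$. So we may assume $y=0$, $G(0)=0$ and $\|a\|=1$.

*Frequencies.* Let $C_0$ be large and $c_0\le1$ small; both are fixed below. Choose a power of two $P$ with
$$C_0t/F\le\nu_0:=2\pi/P<2C_0t/F .$$
Put $\nu_j=2^j\nu_0$, and let $J$ be the largest integer with $\nu_J\le c_0t/\lambda$. If $c$ is small in terms of $C_0$ and $c_0$, then $J\ge1$, and $K=2^J$ satisfies
$$\frac{c_0F}{4C_0\lambda}\le K\le\frac{c_0F}{C_0\lambda}. \tag{15}$$
Since $\lambda\ge\sqrt t$ and $F\le2$, we have $\nu_j^2\le t\le c_1\nu_j$ for $0\le j\le J$, provided that $C_0\ge2/c_1$. The periods $P_j=P/2^j$ are integers.

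*Blocks.* For $j<J$, apply Lemma 5.2 to our wave with period $P_j$, and take $2^J+2^{J-j}$ copies of the resulting vector. For $j=J$, apply it to the wave with the same $a$ and with $b=0$, and take $4^J$ copies. With $W=KP$, the number of blocks at level $j$ is
$$m_j=W(2^{-j}+4^{-j})\quad(j<J),\qquad m_J=W .$$
Concatenate all these vectors into $x\in H^d$. Here $d=\sum m_j\le5W\le C/(t\lambda)$. Let $S$ shift every copy, and put
$$x^n=S^nx,\qquad z=S^\sigma x,\qquad r=(I-S)g(x)-tz .$$

Let $X_j$ be the sum of the first harmonics at level $j$ and, if $j\ge1$, the second harmonics at level $j-1$. These spaces are mutually orthogonal, and $S+S^{-1}=2\cos\nu_j$ on $X_j$. Hence $i=(S-\cos\nu_j)/\sin\nu_j$ is an orthogonal complex structure on $X_j$, for which $S=e^{i\nu_j}$.

By Lemma 5.2, $r=\bar r+\sum_jr_j$ with $S\bar r=\bar r$. Since $g$ commutes with $S$, the two identities required in Lemma 5.3 hold with $\bar x=0$.

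*Energy balance.* For $j<J$ we have $m_j\nu_j=W\nu_0(1+2^{-j})$. Lemma 5.2 gives
$$\begin{aligned}\langle r_0,z_0\rangle&=-2W\big(F\nu_0+O(t)\big),\\ \langle r_j,z_j\rangle&=F(m_{j-1}\nu_{j-1}-m_j\nu_j)+O(tW2^{-j})\\&=2^{-j}W\big(F\nu_0+O(t)\big)\qquad(0<j<J),\\ \langle r_J,z_J\rangle&=Fm_{J-1}\nu_{J-1}+O(tW)\ge W\big(F\nu_0+O(t)\big).\end{aligned}$$
The implied constants do not depend on $C_0$ or $c_0$. Since $C_0t\le F\nu_0<2C_0t$, we can fix $C_0$ so that $\langle r_j,z_j\rangle\ge0$ for all $j\ge1$. Then $\langle r_0,z_0\rangle\ge-CtW$.

Lemma 5.2 and the inequality $m_{j-1}\le4m_j$ also give
$$\|z_j\|^2\ge c\,m_j,\qquad\|z_0\|^2\le CW,\qquad\|r_j\|\le C\nu_j\|z_j\| .$$
So (14) holds with $\Lambda=C$ and $\Omega=Cc_0t/\lambda$, where $C$ does not depend on $c_0$.

*Conclusion.* Lemma 5.3 gives $A$ and $B$ with $\rho\operatorname{Lip}A\le Cc_0t/\lambda+Ct$. Fix $c_0$, and then the constant $c$ of the theorem, so small that $\operatorname{Lip}A\le\mu/(2\lambda)$. Then $\operatorname{Lip}A\le L$ and $\rho(\operatorname{Lip}A)^2\le\mu/4$. Thus Assumption (\*) and (4) hold in either form. The bounds on $\ell$ follow from (15). The orbit is $P$-periodic, and it is nonconstant because $z_0\ne0$. □

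**Corollary 5.1** *Let $g$ be a potential kernel on $H$. The following are equivalent:*

(i) *there is $\vartheta>0$ such that Algorithm 4.1 with rule (S1) converges on every $H^d$ whenever Assumption (\*), (4) and $\ell\le\vartheta\mu$ hold;*

(ii) *the same holds for affine $A$, compact convex values of $B$ and rule (S2);*

(iii) *$g$ is affine.*

*Proof* Theorem 4.2(i) shows that (iii) implies (i) with $\vartheta=1/2$. Clearly (i) implies (ii). If $g$ is not affine, then Lemma 5.1 and Theorem 5.1(b), with $L=\infty$ and $\rho\to0$, contradict (ii). □

**Remark 5.1** For $g(x)=\max\{x,\kappa x\}$ with $1<\kappa\le2$, Lemma 5.1 turns the bounds of Theorem 5.1 into $C\mu\theta$ and $C\mu\sqrt\theta$ for small $\theta$, with absolute constants. These match Theorem 4.1 simultaneously in $\rho$, $\mu$, $L$ and $\kappa-1$.

**Remark 5.2** If $N$ may be multi-valued, the cycle can be made attracting. Start from the implicit form of case (a), and put
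$$\phi(x)=\max_n\Big\{\frac\mu2\langle x^n,x\rangle-\frac\mu4\|x^n\|^2+\tau\|x-x^n\|\Big\}.$$
For small $\tau>0$, the $k$th term attains the maximum at $x^k$. Hence $N=A-\frac\mu2I+\partial\phi$ is maximal monotone with modulus $\mu/2$, and $N(x^k)$ contains the ball of radius $\tau$ about $A(x^k)$. Under rule (S2), every initial pair sufficiently close to $(x^0,w^0)$ is then sent exactly to $(x^1,w^1)$.

The instability also occurs in a fixed dimension.

**Theorem 5.2** *For every $\kappa>1$, there are constants $c,C>0$ and a $C^\infty$ potential kernel on $\mathbb R^4$, with Lipschitz constant at most $\kappa$, such that the following holds. Whenever $\lambda\le c$, periodic orbits as in Theorem 5.1 exist on $\mathbb R^4$, with $\ell\le C\mu\lambda^{1/2}$ in case (a) and $\ell\le C\mu\lambda^{1/4}$ in case (b).*

*Proof* In this proof, constants depend on $\kappa$. Identify $\mathbb R^4$ with $\mathbb C^2=X_0\oplus X_1$. Let $\chi$ be smooth, supported in $(\frac12,2)$ and equal to $1$ near $1$. For integers $K\ge2$, put
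$$\Psi_K(y)=K^{-2}\chi(|y_0|)\chi(|y_1|)\sin(K\arg y_0-\arg y_1).$$
The Hessians of these functions are uniformly bounded. Let $a=(1+1/\kappa)/2$ and
$$h^*(y)=\frac a2\|y\|^2+\gamma\sum_{K\ge2}\Psi_K\big(y-(10K,0)\big).$$
The summands have disjoint supports. For small $\gamma>0$, we have $\kappa^{-1}I\le\nabla^2h^*\le I$, so $g=(\nabla h^*)^{-1}$ is a kernel of the required type.

Choose $\nu_1\in[c_0t/(2\lambda),c_0t/\lambda]$ to be a rational multiple of $\pi$. Put $K=\lfloor c_2\lambda^{-1/2}\rfloor$ and $\nu_0=\nu_1/K$, where $c_0\le1$ and $c_2$ are small. Let
$$x^n=\nabla h^*(10K+e^{in\nu_0},e^{in\nu_1}).$$
The identities of Lemma 5.3 hold with $J=1$, $\bar x=(10Ka,0)$, $\bar r=-t\bar x$ and
$$z_0=e^{i\sigma\nu_0}(a+i\gamma/K),\qquad z_1=e^{i\sigma\nu_1}(a-i\gamma/K^2),\qquad r_j=1-e^{i\nu_j}-tz_j .$$
Since $\nu_j^2\le t$,
$$\langle r_0,z_0\rangle=-\gamma\nu_1/K^2+O(t),\qquad\langle r_1,z_1\rangle=\gamma\nu_1/K^2+O(t).$$
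Also $\|r_j\|\le C(c_0t/\lambda+t)\|z_j\|$.

Fix first $c_0$ and then $c_2$ sufficiently small. For small $\lambda$, the quantity $\gamma\nu_1/K^2$ exceeds the error term and is at most a constant multiple of $t$. So (14) holds with a constant $\Lambda$, and Lemma 5.3 gives $\operatorname{Lip}A\le\mu/(2\lambda)$ together with the stated bounds on $\ell$. □

## 6 Conclusion

For a non-affine potential kernel and small steps, Algorithm 4.1 tolerates a relative perturbation $\ell/\mu$ of order $\lambda=\max\{\sqrt{\rho\mu},\mu/L\}$. With convex values and nearest-point selections, it tolerates order $\sqrt\lambda$. Both orders are optimal in the worst case over the number of blocks. Thus, unless the Lipschitz constant of the monotone part enters the hypothesis, a lower bound on the step such as the one implicit in [8] cannot be removed. Delaying the selections restores convergence in the whole range $\ell<\mu$.

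We have not determined the best constants or the optimal exponents in a fixed dimension. Our convergence theorems do not cover the nonlinear mappings $\eta_i$ and $f_i$ allowed in [8].

**References**

1. Glowinski, R, Lions, JL, Trémolières, R: Numerical Analysis of Variational Inequalities. North-Holland, Amsterdam (1981)
2. Cohen, G: Auxiliary problem principle extended to variational inequalities. J. Optim. Theory Appl. **59**, 325-333 (1988)
3. Eckstein, J: Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. Math. Oper. Res. **18**, 202-226 (1993)
4. Nadler, SB: Multi-valued contraction mappings. Pac. J. Math. **30**, 475-488 (1969)
5. Noor, MA: Generalized set-valued variational inequalities. Matematiche **52**, 3-24 (1997)
6. Huang, NJ, Deng, CX: Auxiliary principle and iterative algorithms for generalized set-valued strongly nonlinear mixed variational-like inequalities. J. Math. Anal. Appl. **256**, 345-359 (2001)
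7. Ding, XP: Auxiliary principle and algorithm of solutions for a new system of generalized mixed equilibrium problems in Banach spaces. J. Optim. Theory Appl. **155**, 796-809 (2012)
8. Rahaman, M, Pang, CT, Ishtyak, M, Ahmad, R: Auxiliary principle technique and iterative algorithm for a perturbed system of generalized multi-valued mixed quasi-equilibrium-like problems. J. Inequal. Appl. **2017**, 56 (2017)
9. Kulkarni, VV, Safonov, MG: Incremental positivity nonpreservation by stability multipliers. IEEE Trans. Autom. Control **47**, 173-177 (2002)
10. Cai, Y, Oikonomou, A, Zheng, W: Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228 (2022)
11. Cai, Y, Farina, G, Grand-Clément, J, Kroer, C, Lee, CW, Luo, H, Zheng, W: Fast last-iterate convergence of learning in games requires forgetful algorithms. arXiv:2406.10631 (2024)
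12. Bùi, MN, Combettes, PL: Warped proximal iterations for monotone inclusions. J. Math. Anal. Appl. **491**, 124315 (2020)
13. Vyas, A, Bullins, B: Mirror-free proximal methods. arXiv:2603.20918 (2026)
14. Dafermos, CM: The second law of thermodynamics and stability. Arch. Ration. Mech. Anal. **70**, 167-179 (1979)
15. Cheskidov, A, Friedlander, S, Pavlović, N: Inviscid dyadic model of turbulence: the fixed point and Onsager's conjecture. J. Math. Phys. **48**, 065503 (2007)
16. Moreau, JJ: Evolution problem associated with a moving convex set in a Hilbert space. J. Differ. Equ. **26**, 347-374 (1977)
17. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
18. Chen, G, Teboulle, M: Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim. **3**, 538-543 (1993)
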